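# A SHORT PROOF THAT COMPUTABLY REFUTABLE THEORIES CAN MAKE NON-ARITHMETICAL PREDICTIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Imagine a theory according to which every observation reports the running time of a certain computer program, with 0 reported when the program never stops. A computer can test such a theory. If the report is 17, it runs the program for 17 steps and looks. If the report is 0, it leaves the program running and rejects the theory should the program ever stop. Yet to derive the predictions in advance would be to solve the halting problem for these programs.

How wide can this gap between testing and predicting become? Kelly and Schulte (1995, Theorem 5.1) answered the question for six standards of computable testability. Their most striking finding is that, when infinitely many observations are possible, a computably refutable theory can fix every observation although its predictions are not definable in arithmetic.

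The standard proof of that finding has three stages. One first shows that arithmetical truth, or equivalently the iterated Turing jump $0^{(\omega)}$, is not arithmetical. One then shows that it is the only solution of a $\Pi^0_2$ condition. Finally one pairs it with a least Skolem function and verifies that the pair is the only solution of a $\Pi^0_1$ condition. Kelly and Schulte take this route, following Hinman (1978) and crediting the implicit definition of truth to Hilbert and Bernays. The same example and the same Skolem construction appear in Simpson (2013, Remark 4 and Lemma 2.1).

This paper shows that the theory of running times does the job directly, once each program may consult the reports about the programs listed before it. Every arithmetical set is then the set of inputs on which one of the programs stops, and Cantor's diagonal argument finishes the proof. No truth definition, universal $\Sigma^0_n$ relation, hierarchy theorem or passage from $\Pi^0_2$ to $\Pi^0_1$ is needed. The ingredients are old, and the contribution lies in their arrangement.[1] The rest of the theorem follows from one application of König's lemma and four one-line examples. The whole theorem is proved below.

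## 2. HYPOTHESES AND THEIR PREDICTIONS

The possible observations form a nonempty decidable set $O\subseteq\omega$. After a computable relabelling, $O$ is either $\omega$ or a finite initial segment of $\omega$. A ***data stream*** is a sequence $\varepsilon=(\varepsilon_0,\varepsilon_1,\ldots)\in O^\omega$. A ***hypothesis*** is a set $\mathscr H$ of data streams, and it is ***empirically complete*** if it has exactly one member.

The letters $\mathbf d,\mathbf e$ range over finite sequences from $O$. We write $|\mathbf d|$ for length, $\varnothing$ for the empty sequence and $1^x$ for a block of $x$ ones. For $n\in\omega$ and $o\in O$, define

$$\mathrm{PRED}_{\mathscr H}(\mathbf e,n,o)\iff\text{every }\varepsilon\in\mathscr H\text{ that extends }\mathbf e\text{ has }\varepsilon_n=o.$$

Finite objects are identified with their code numbers, and $\langle\cdot,\cdot\rangle$ is a computable bijection from $\omega^2$ to $\omega$.

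## 3. RELIABLE TESTS

A ***method*** is a total computable function that assigns a conjecture 1, 0 or ? to each finite data sequence. It ***verifies*** $\mathscr H$ ***with certainty*** if $\mathscr H$ is exactly the set of streams on which it eventually conjectures 1, having previously conjectured only ?. It ***verifies*** $\mathscr H$ ***in the limit*** if $\mathscr H$ is exactly the set of streams on which all but finitely many of its conjectures are 1.

To define ***refutes***, in either sense, replace 1 by 0 and $\mathscr H$ by its complement. A method ***decides*** $\mathscr H$ if it both verifies and refutes $\mathscr H$. The same terms apply to a set of numbers, such as $\mathrm{PRED}_{\mathscr H}$. There the method receives a number and computes an infinite sequence of conjectures about its membership.

## 4. ARITHMETICAL COMPLEXITY

A relation among streams and numbers is ***recursive***, or $\Sigma^0_0$, if a machine that can read the streams decides it. It is $\Sigma^0_{k+1}$ if it has the form $\exists y\,\neg S$ with $S\in\Sigma^0_k$. The complements of $\Sigma^0_k$ relations are $\Pi^0_k$, and $\Delta^0_k=\Sigma^0_k\cap\Pi^0_k$. A relation in any of these classes is ***arithmetical***. We use the usual rules for moving and merging quantifiers and for substituting computable functions.

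The hierarchy gives names to the standards of Section 3.

PROPOSITION 4.1 (Gold 1965, Putnam 1965).[2] For hypotheses and for sets of numbers, being verifiable, refutable or decidable with certainty is equivalent to being $\Sigma^0_1$, $\Pi^0_1$ or $\Delta^0_1$, respectively. In the limit, the corresponding classes are $\Sigma^0_2$, $\Pi^0_2$ and $\Delta^0_2$.

A ***tree*** is a set $T$ of finite data sequences closed under initial segments, and $[T]$ is the set of streams whose initial segments all lie in $T$. Every $\Pi^0_1$ hypothesis $\{\varepsilon:\forall x\,S(\varepsilon,x)\}$ is $[T]$ for a decidable tree $T$. To obtain $T$, omit $\mathbf d$ when, for some $x\le|\mathbf d|$, the machine deciding $S$ answers "no" within $|\mathbf d|$ steps while reading only entries of $\mathbf d$. Carrying along a parameter $j$, we see that every $\Sigma^0_2$ hypothesis is $\bigcup_j[T_j]$ for uniformly decidable trees $T_j$.

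A set of numbers is ***complete*** in a class if it belongs to the class and every set of numbers in the class is its preimage under a total computable function. Let $\phi_x$ be the $x$th partial computable function. We take from Rogers (1987) the textbook facts that $K=\{x:\phi_x(x)\text{ is defined}\}$ is complete in $\Sigma^0_1$, so that its complement is complete in $\Pi^0_1$, and that $\mathrm{Tot}=\{x:\phi_x\text{ is total}\}$ is complete in $\Pi^0_2$. These facts are needed only for the examples in Lemma 6.C.2.

## 5. THE BOUNDS ON PREDICTION

THEOREM 5.1 (Kelly and Schulte 1995). Let $|O|\ge2$. The best arithmetical bounds on $\mathrm{PRED}_{\mathscr H}$ are as follows.

| | $\mathscr H$ is computably | Empirically complete, $O$ finite | Empirically complete, $O$ infinite | General, $O$ finite | General, $O$ infinite |
|---|---|---|---|---|---|
| a | decidable with certainty ($\Delta^0_1$) | impossible | impossible | $\Delta^0_1$ | $\Pi^0_1$ |
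| b | verifiable with certainty ($\Sigma^0_1$) | impossible | impossible | $\Pi^0_1$ | $\Pi^0_1$ |
| c | refutable with certainty ($\Pi^0_1$) | $\Delta^0_1$ | none | $\Sigma^0_1$ | none |
| d | decidable in the limit ($\Delta^0_2$) | $\Delta^0_1$ | none | $\Pi^0_2$ | none |
| e | verifiable in the limit ($\Sigma^0_2$) | $\Delta^0_1$ | none | $\Pi^0_2$ | none |
| f | refutable in the limit ($\Pi^0_2$) | none | none | none | none |

"Impossible" means that there is no hypothesis of the indicated kind. A class means that $\mathrm{PRED}_{\mathscr H}$ belongs to it for every such hypothesis and is complete in it for some such hypothesis. "None" means that there is a single such hypothesis for which $\mathrm{PRED}_{\mathscr H}$ is not arithmetical.

If $|O|=1$, there is only one stream and every prediction is trivially entailed.

## 6. PROOF OF THEOREM 5.1

### 6.A. *The Excluded Cases*

LEMMA 6.A.1. If at least two observations are possible, no empirically complete hypothesis is verifiable with certainty.

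That is, if $|O|\ge2$ then $\{\varepsilon\}\notin\Sigma^0_1$.

*Proof.* A nonempty $\Sigma^0_1$ hypothesis is the complement of some $[T]$, where $T$ omits some $\mathbf d$. It contains every stream extending $\mathbf d$, and there is more than one. ■

### 6.B. *The Bounds Hold*

LEMMA 6.B.1. Testability limits the difficulty of prediction in the following four ways.

1. If $\mathscr H\in\Sigma^0_1$, then $\mathrm{PRED}_{\mathscr H}\in\Pi^0_1$.
2. If $O$ is finite and $\mathscr H\in\Pi^0_1$, then $\mathrm{PRED}_{\mathscr H}\in\Sigma^0_1$.
3. If $O$ is finite and $\mathscr H\in\Sigma^0_2$, then $\mathrm{PRED}_{\mathscr H}\in\Pi^0_2$.
4. If $O$ is finite and $\mathscr H=\{\varepsilon\}\in\Sigma^0_2$, then $\mathrm{PRED}_{\mathscr H}\in\Delta^0_1$.

*Proof.* Call $\mathbf d$ a ***counterinstance*** to $(\mathbf e,n,o)$ if $\mathbf d$ extends $\mathbf e$, $|\mathbf d|>n$ and $\mathbf d_n\ne o$. Extensions of counterinstances are counterinstances, and $\mathrm{PRED}_{\mathscr H}(\mathbf e,n,o)$ fails exactly when some member of $\mathscr H$ begins with one.

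(1) Let $\mathscr H$ be the complement of $[T]$, with $T$ decidable. The entailment fails exactly when some counterinstance lies outside $T$. This is a $\Sigma^0_1$ condition.

(2) Let $\mathscr H=[T]$, with $T$ decidable, and let $l=\max(|\mathbf e|,n+1)$. Then

$$\neg\mathrm{PRED}_{\mathscr H}(\mathbf e,n,o)\iff\text{for every }m\ge l,\ T\text{ contains a counterinstance of length }m.$$

From left to right, take initial segments of the offending stream. From right to left, the initial segments of these counterinstances form an infinite, finitely branching subtree of $T$. By König's lemma it has an infinite path, and the first $l$ entries of that path form a counterinstance. Since $O$ is finite, the right side is $\Pi^0_1$, uniformly in $T$.

(3) Let $\mathscr H=\bigcup_j[T_j]$, with the $T_j$ uniformly decidable. A union entails a prediction exactly when each of its parts does. So $\mathrm{PRED}_{\mathscr H}=\bigcap_j\mathrm{PRED}_{[T_j]}$, which is $\Pi^0_2$ by the uniformity in (2).

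(4) If $\{\varepsilon\}=\bigcup_j[T_j]$, then $\{\varepsilon\}=[T_j]$ for some $j$. By (2) we can enumerate $\mathrm{PRED}_{\mathscr H}$. We compute $\varepsilon_n$ by waiting for the unique triple of the form $(\varnothing,n,o)$ to appear. Now $\mathrm{PRED}_{\mathscr H}(\mathbf e,n,o)$ says that $\varepsilon$ does not extend $\mathbf e$ or that $\varepsilon_n=o$, and this is decidable. ■

*Proof of Theorem 5.1, Upper Bounds.* Lemma 6.A.1 gives the impossible entries. In the general columns, part (1) gives the three $\Pi^0_1$ entries, (2) gives $\Sigma^0_1$, the two together give $\Delta^0_1$, and (3) gives both $\Pi^0_2$ entries. Part (4) gives the three bounds for empirically complete hypotheses. ■

### 6.C. *The Bounds Cannot Be Improved*

View a stream as an infinite array, with $\varepsilon(i,x)=\varepsilon_{\langle i,x\rangle}$ in row $i$ and column $x$. Let $\varepsilon^{<i}$ be the result of replacing rows $i,i+1,\ldots$ by zeros.

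Fix an effective list $M_0,M_1,\ldots$ of oracle Turing machines *in which every machine occurs infinitely often*. For instance, let $M_{\langle a,b\rangle}$ be machine number $a$. Write $M_i[\varepsilon^{<i},x]$ for the computation of $M_i$ on input $x$ with oracle $\varepsilon^{<i}$. A halting computation takes at least one step.

The hypothesis $\mathrm{TIME}$, for $O=\omega$, says that for all $i$ and $x$,

$$\varepsilon(i,x)=\begin{cases}t&\text{if }M_i[\varepsilon^{<i},x]\text{ halts in exactly }t\text{ steps},\\ 0&\text{if it never halts.}\end{cases}$$

The hypothesis $\mathrm{HALT}$, for any $O\supseteq\{0,1\}$, says the same with the value 1 in place of the value $t$.

LEMMA 6.C.1. Both hypotheses are empirically complete, the first is refutable with certainty, the second is refutable in the limit, and neither has arithmetical predictions.

That is:

1. each of $\mathrm{TIME}$ and $\mathrm{HALT}$ has exactly one member;
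2. $\mathrm{TIME}\in\Pi^0_1$ and $\mathrm{HALT}\in\Pi^0_2$;
3. neither $\mathrm{PRED}_{\mathrm{TIME}}$ nor $\mathrm{PRED}_{\mathrm{HALT}}$ is arithmetical.

*Proof.* (1) Each hypothesis defines row $i$ from the earlier rows, so it has exactly one solution by recursion on $i$.

(2) Let $R(\varepsilon,i,x,t)$ say that $M_i[\varepsilon^{<i},x]$ halts in exactly $t$ steps. This relation is recursive, and

$$\varepsilon\in\mathrm{TIME}\iff\forall i,x\ \forall t\ge1\ \big[\varepsilon(i,x)=t\leftrightarrow R(\varepsilon,i,x,t)\big],$$

$$\varepsilon\in\mathrm{HALT}\iff\forall i,x\ \big[(\varepsilon(i,x)=1\wedge\exists t\,R)\vee(\varepsilon(i,x)=0\wedge\forall t\,\neg R)\big].$$

(3) Let $\{\delta\}$ be either hypothesis, and put

$$A_i=\{x:\delta(i,x)\ne0\}=\{x:M_i[\delta^{<i},x]\text{ halts}\}.$$

We show by induction on $k$ that every $\Sigma^0_k$ set $A\subseteq\omega$ is one of the $A_i$. If $A$ is recursive, take a machine that ignores its oracle and halts exactly on $A$. If $A\in\Sigma^0_{k+1}$, the induction hypothesis gives a $j$ such that

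$$x\in A\iff\exists y\ \langle x,y\rangle\notin A_j\iff\exists y\ \delta(j,\langle x,y\rangle)=0.$$

Take the machine that, on input $x$, searches row $j$ of its oracle for such a $y$ and halts if it finds one. It occurs as $M_i$ for some $i>j$. Row $j$ of $\delta^{<i}$ is row $j$ of $\delta$, so $A=A_i$.

The set $D=\{x:x\notin A_x\}$ differs from every $A_i$, so it is not arithmetical. But

$$x\in D\iff\mathrm{PRED}_{\{\delta\}}(\varnothing,\langle x,x\rangle,0),$$

so $\mathrm{PRED}_{\{\delta\}}$ is not arithmetical either. ■

LEMMA 6.C.2.[3] The bounds above $\Delta^0_1$ are attained.

That is, for $O=\omega$ there is a $\Delta^0_1$ hypothesis whose prediction relation is complete in $\Pi^0_1$. For each finite $O\supseteq\{0,1\}$ there are hypotheses in $\Sigma^0_1$, $\Pi^0_1$ and $\Delta^0_2$ whose prediction relations are complete in $\Pi^0_1$, $\Sigma^0_1$ and $\Pi^0_2$, respectively.

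*Proof.* Use the following hypotheses, the first for $O=\omega$ and the others for finite $O$.

| | $\mathscr H$ says | Class | $\mathbf e[x]$ | No member of $\mathscr H$ extends $\mathbf e[x]$ iff |
|---|---|---|---|---|
| (i) | $\phi_{\varepsilon_0}(\varepsilon_0)$ halts within $\varepsilon_1$ steps | $\Delta^0_1$ | $(x)$ | $x\notin K$ |
| (ii) | $\varepsilon$ begins with $1^x0$ for some $x\in K$ | $\Sigma^0_1$ | $1^x0$ | $x\notin K$ |
| (iii) | the negation of (ii) | $\Pi^0_1$ | $1^x0$ | $x\in K$ |
| (iv) | $\varepsilon$ begins with $1^x01^y0$ for some $x,y$ with $\phi_x(y)$ undefined | $\Delta^0_2$ | $1^x0$ | $x\in\mathrm{Tot}$ |

A stream begins with at most one block $1^x0$ and at most one block $1^x01^y0$, so the last column can be read off the definitions. The classes of (i)–(iii) are immediate. Hypothesis (iv) is the conjunction of the $\Sigma^0_1$ condition that $\varepsilon$ begins with some $1^x01^y0$ and the $\Pi^0_1$ condition that $\phi_x(y)$ is undefined whenever $\varepsilon$ so begins. Hence it is $\Delta^0_2$.

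Let $o$ be the least observation different from the first entry of $\mathbf e[x]$. Then $\mathrm{PRED}_{\mathscr H}(\mathbf e[x],0,o)$ holds exactly when no member of $\mathscr H$ extends $\mathbf e[x]$. This reduces the complete set in the last column to $\mathrm{PRED}_{\mathscr H}$, which lies in the matching class by Lemma 6.B.1. ■

*Proof of Theorem 5.1, Optimality.* Since $\Pi^0_1\subseteq\Delta^0_2$, the hypothesis $\mathrm{TIME}$ accounts for every "none" with $O$ infinite. $\mathrm{HALT}$ accounts for the two with $O$ finite. In the general columns, (i) covers lines a and b for infinite $O$. For finite $O$, (ii) covers line b, (iii) covers line c, and (iv) covers lines d and e.

For the $\Delta^0_1$ entries, take $O^\omega$ in the general case and the hypothesis "every datum is 0" in the empirically complete case. Each has a decidable prediction relation that contains $((0),0,0)$ and omits $((0),0,1)$, and such a relation is complete in $\Delta^0_1$. ■

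## 7. HOW THE TEST WORKS

The rows of the array are interleaved in time, so a machine that consults an earlier *row* may need a later *observation*. The test for $\mathrm{TIME}$ runs all the computations $M_i[\varepsilon^{<i},x]$ side by side, and suspends each one until any datum it requests has arrived. It rejects the hypothesis when a computation halts at a time other than the reported one, or outlasts a positive report. It never needs to know that the data it feeds to a machine are correct. If the stream is wrong anywhere, there is a first wrong row. That row's machine receives correct data, and so an error is eventually exposed.

The two hypotheses also show why the size of $O$ matters. A report of 1 under $\mathrm{HALT}$ promises that a computation will stop but sets no deadline. A positive report under $\mathrm{TIME}$ is its own deadline, and stating arbitrarily long deadlines takes infinitely many possible observations. By Lemma 6.B.1(4), no cleverer coding can achieve the same effect for an empirically complete hypothesis over a finite $O$.

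## 8. CONCLUSION

All ten "none" entries of the theorem come from one recursion and one diagonal argument. The usual construction devotes a row to each quantifier level or Turing jump, and that row must be universal for its level. Here a row is devoted to a single machine, so the rows themselves list the arithmetical sets. Recording running times makes the defining equation refutable as it stands. On the positive side, Kelly and Schulte's three compactness arguments reduce to one, because a hypothesis verifiable in the limit is an effective union of hypotheses refutable with certainty.

## NOTES

[1] Sets built in rows, each uniformly enumerable from its predecessors, are essentially the $\omega$-REA sets of Jockusch and Shore (1984). They are known to be $\Pi^0_2$ singletons (see Gerdes 2023, Section 2.3), and the member of $\mathrm{HALT}$ is of this kind. A running time is a least witness, and the use of least witnesses and settling times to obtain $\Pi^0_1$ singletons is classical. See Jockusch and McLaughlin (1969), and Gerdes (2010, Section 4), who traces the link between such singletons and rates of growth to Kuznecov and Trahtenbrot. The induction in Lemma 6.C.1(3) uses the idea behind one direction of Post's theorem, that an existential quantifier is a halting question. I have not seen the present arrangement in print, though it may be known to specialists.

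[2] For the version about data streams, see Kelly (1993). The proposition serves only to translate the table, but here is a proof. Writing out the definitions of success gives the stated classes. Conversely, to refute $[T]$ with certainty, conjecture ? until the data leave $T$, and then conjecture 0. Verification is dual, and decision watches both trees. For $\mathscr H=\bigcup_j[T_j]$, let $p(\mathbf d)$ be the least $j$ such that $\mathbf d\in T_j$ or $j=|\mathbf d|$. Along a stream, $p$ never decreases, and it is bounded exactly when the stream is in $\mathscr H$. To verify in the limit, conjecture 0 when $p$ has just increased and 1 otherwise. Refutation is dual. To decide in the limit, conjecture 1 when $p$ is smaller than the corresponding function for the complement, and 0 otherwise. For a set $S$ of numbers, run these methods for the hypothesis "$\varepsilon_0\in S$" on constant streams over $\omega$.

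[3] These examples are pared-down relatives of Lemmas 7.C.1–7.C.4 of Kelly and Schulte (1995). They use the fact that a hypothesis inconsistent with the data entails every prediction, as does Lemma 9.5 of that paper.
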